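# HOW MUCH CAN RELEVANCE WEIGHTS GAIN IN ESTIMATING ORDERED NORMAL MEANS?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much $Y_2$ can contribute to the estimation of $\theta_1$ under squared error loss when $Y_i\sim\mathcal N(\theta_i,\sigma_i^2)$, $i=1,2$, are independent, the variances are known and $\theta_1\le\theta_2$. Risk is measured in units of the saving that pooling gives when $\theta_1=\theta_2$. The restricted MLE is minimax and saves $1/2$ at equal means. We show that no minimax estimator with nonnegative relevance weights saves more uniformly over equal means, however the weights depend on the data. We also prove the conjecture of van Eeden and Zidek that their weighted likelihood estimator is not minimax.

Our main result is the price of saving $1/2+\eta$ with nonnegative weights. As $\eta\to0$, the least possible excess of the maximum risk over the minimax value is, up to constant factors,
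$$\eta^2\exp\{-(K/\eta)^{2/3}\}.$$
Here $K$ is an explicit function of the variance ratio, about $0.26$ for equal variances. The estimator of van Eeden and Zidek pays at least of order $\eta/\log(1/\eta)$. If negative weights are allowed, the largest saving of a minimax estimator lies between $0.515$ and $0.534$.

*Key words:* weighted likelihood; relevance weighting; minimaxity; ordered normal means; restricted parameter spaces.

*AMS classifications:* 62F30; 62C20; 62F10.

## 1 Introduction

This article concerns the limits of trading bias for precision. An investigator who borrows data from a related population hopes to gain when the two populations agree, and to lose little when they do not. How large can the gain be if no loss is tolerated? And what does a little more gain cost?

We consider these questions in the setting of van Eeden and Zidek (1998), hereafter VZ. There the mean $\theta_1$ of a normal observation $Y_1$ is to be estimated with the help of a second observation $Y_2$, whose mean is known to be at least $\theta_1$. VZ maximize a likelihood in which the observations carry nonnegative, estimated relevance weights. They compare the resulting estimator (WLE) with the restricted maximum likelihood estimator (MLE), the minimum of the observations (MIN) and the Pitman estimator. They conjecture that the WLE is not minimax. They also notice that the Pitman estimator, which is minimax, implicitly gives $Y_2$ a negative weight.

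We show that the sign of the weights is decisive. With nonnegative weights, minimaxity forces an estimator to ignore $Y_2$ whenever $Y_2>Y_1$. The MLE is then the best minimax estimator at equal means. This barrier can be crossed at an exponentially small cost, which we determine up to a constant factor. Negative weights cross it at no cost, but only by a few per cent.

Minimizing the risk at a point subject to a bound on the maximum risk goes back to Hodges and Lehmann (1952) and Bickel (1983, 1984). Armstrong, Kline and Sun (2024) develop this approach for combining an unbiased and a biased estimator. They mention sign restrictions on the bias but do not pursue them. De Chaisemartin and D'Haultfœuille (2020) study the two-sided analogue of the WLE.

The closest one-sided work we know is that of Hjort (1994), who compares particular data-dependent weights for a nonnegative normal mean. He suggests limited translation rules as approximate solutions of the one-sided version of Bickel's problem. Minimax estimators of a nonnegative mean are given by Katz (1961), Shao and Strawderman (1996) and Marchand and Nicoleris (2018), among others. We know of no earlier sharp bound for this trade-off.

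In Section 2 we define the class of estimators and the two quantities being traded. Section 3 examines known estimators and poses four questions. Section 4 answers them, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Relevance Weights, Gain and Excess

Let $Y_i\sim\mathcal N(\theta_i,\sigma_i^2)$, $i=1,2$, be independent, with known positive variances and $\theta\in\Theta=\{\theta_1\le\theta_2\}$. Write
$$\sigma^2=\sigma_1^2+\sigma_2^2,\qquad \tau=\sigma_2^2/\sigma_1^2,\qquad \kappa=\sigma_1^2/\sigma,\qquad W=Y_2-Y_1,\qquad X=W/\sigma .$$
Then $X\sim\mathcal N(\mu,1)$ with $\mu=(\theta_2-\theta_1)/\sigma\ge0$. The standard normal density and distribution function are $\phi$ and $\Phi$.

Maximizing a weighted likelihood with nonnegative relevance weights gives
$$\delta=Y_1+\alpha W,\qquad 0\le\alpha\le1 .$$
Let $\mathcal W$ be the class of all such estimators, with $\alpha$ an arbitrary measurable function of $(Y_1,Y_2)$. Equivalently, $\mathcal W$ consists of the estimators that always lie between $Y_1$ and $Y_2$.

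Let $R(\delta,\theta)$ be the mean squared error (MSE) of $\delta$ as an estimator of $\theta_1$. The minimax value on $\Theta$ is $\sigma_1^2$ (Cohen and Sackrowitz 1970; VZ, Theorem 4.4). When $\theta_1=\theta_2$, the pooled estimator $P=Y_1+\kappa X$ has MSE $\sigma_1^2-\kappa^2$. We therefore define the *gain* and the *excess* of $\delta$ by
$$\gamma(\delta)=\inf_{\theta_1=\theta_2}\frac{\sigma_1^2-R(\delta,\theta)}{\kappa^2},\qquad \varepsilon(\delta)=\sup_{\theta\in\Theta}\frac{R(\delta,\theta)-\sigma_1^2}{\kappa^2}.$$
Thus $\delta$ is minimax exactly when $\varepsilon(\delta)=0$.

A translation equivariant estimator has the form $\delta_h=Y_1+\kappa h(X)$. Put $d(x)=x-h(x)$, so that $\delta_h=P-\kappa d(X)$. As in the rotation of Blumenthal and Cohen (1968), $P$ and $X$ are independent. This gives $R(\delta_h,\theta)=\sigma_1^2+\kappa^2e_h(\mu)$, where
$$e_h(\mu)=\mathcal E_\mu(d(X)-\mu)^2-1=\mathcal E_\mu\{h(X)^2+2(\mu-X)h(X)\}.\tag{2.1}$$
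Moreover, $\delta_h\in\mathcal W$ exactly when $h(x)$ lies between $0$ and $(1+\tau)x$. In that case
$$d(x)\le\ell(x):=\max(x,-\tau x).\tag{2.2}$$
Our lower bounds do not assume equivariance.

## 3 The Trade-off Made by Known Estimators

The estimators compared by VZ, and the limited translation rule (LIM) considered by Hjort, are given by
$$h_{MLE}=\min(x,0),\qquad h_{MIN}=(1+\tau)\min(x,0),\qquad h_{WLE}=\frac{x}{1+Cx_+^2},$$
$$h_{PIT}=-\phi(x)/\Phi(x),\qquad h_{LIM}=\min(x,a).$$
Here $C\ge0$ is the attenuation constant of VZ, and $a>0$. All but the Pitman estimator (PIT) belong to $\mathcal W$.

For the MLE, $e_h=-S$, where
$$S(\mu)=\mathcal E_\mu\{X^2-2\mu X;\,X<0\}=(1-\mu^2)\Phi(-\mu)+\mu\phi(\mu)=\mathcal E_\mu\{2-X^2;\,X<0\}.\tag{3.1}$$
So $0<S(\mu)\le2\Phi(-\mu)$, and the MLE is minimax with gain $1/2$. The Pitman estimator is minimax with gain $0$. The WLE gains more than $1/2$, and Conjecture 3 of VZ says that it is not minimax.

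**Question I.** Can any minimax member of $\mathcal W$ gain more than $1/2$?

MIN is not minimax when $\tau>1$. Question 4 of VZ asks for a minimax estimator resembling it in that case. By (2.1), $Y_1+\alpha\min(W,0)$ is minimax for constant $\alpha\in[0,2/(1+\tau)]$. But this loses the defining feature of MIN, which is that it selects one of the observations.

**Question II.** When $\tau>1$, is there a minimax selection rule other than $Y_1$?

LIM has excess $a^2$ and gain $1/2+2\phi(0)a+O(a^2)$. It therefore buys an extra gain $\eta$ at a price of about $\pi\eta^2/2$.

**Question III.** What is the lowest price of the gain $1/2+\eta$ within $\mathcal W$?

**Question IV.** How much can a minimax estimator gain if its weights are unrestricted?

## 4 Limits to the Trade-off

The first theorem answers Questions I and II.

**Theorem 4.1** *Let $\delta$ be minimax.*

1. *$\mathcal E_\theta\delta\le\theta_1$ whenever $\theta_1<\theta_2$.*
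2. *If $\delta\ge Y_1$ on $\{W>w_0\}$ for some real $w_0$, then $\delta=Y_1$ almost everywhere on that set. Consequently, if $\delta\in\mathcal W$, then $\delta=Y_1$ almost everywhere on $\{Y_2>Y_1\}$ and $\gamma(\delta)\le1/2$.*
3. *If $\tau>1$ and $\delta$ always equals $Y_1$ or $Y_2$, then $\delta=Y_1$ almost everywhere.*

By part 2, the WLE is not minimax for any $C$ or any pair of variances.

We turn to Question III. For $\lambda>0$ let
$$D(t)=\min\{\lambda e^t,\ell(t)\},\qquad H(t)=t-D(t).$$
Fix $\lambda$, and then define $K$, by
$$\int_{-\infty}^\infty H(t)e^t\,dt=0,\qquad K=\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty\{t_+^2-D(t)^2\}\,dt.\tag{4.1}$$
Lemma A.4 shows that $\lambda$ is unique and that $K>0$. Both depend only on $\tau$. For $\tau=1$ one finds $\lambda\approx0.274$ and $K\approx0.26$. Let
$$\varepsilon^*(\eta)=\inf\{\varepsilon(\delta):\ \delta\in\mathcal W,\ \gamma(\delta)\ge\tfrac12+\eta\}.$$

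**Theorem 4.2** *There are positive constants $c_1,c_2,\eta_0$, depending only on $\tau$, such that for $0<\eta<\eta_0$*
$$c_1\eta^2e^{-(K/\eta)^{2/3}}\le\varepsilon^*(\eta)\le c_2\eta^2e^{-(K/\eta)^{2/3}} .$$
*The upper bound is achieved by $\delta_h$ with*
$$h(x)=\frac{H(Mx)}M+BM^{-3}e^{-M^2/2}\,I(x>M),\qquad M^2=(K/\eta)^{2/3}-A,\tag{4.2}$$
*for suitable constants $A$ and $B$ depending only on $\tau$.*

The first term of (4.2) modifies the MLE mainly where $|X|$ is of order $1/M$. This produces the extra gain, and can push the MSE above $\sigma_1^2$ only for $\mu$ near or beyond $M$. The second term cancels that loss at first order and itself costs only its square.

**Remark 4.1** The same order is achieved with smooth, strictly positive weights. By (2.1) and the triangle inequality, changing $h$ to $\tilde h$ changes $(1+e_h)^{1/2}$ by at most $\|h-\tilde h\|_{L^2(dx)}$, uniformly in $\mu$. Any weight $\alpha(x)\in[0,1]$ can be approximated arbitrarily well in $L^2(x^2dx)$ by $C^\infty$ weights with values in $(0,1)$. Finally, the gain of (4.2) is strictly above $1/2+\eta$.

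The next theorem shows how far the WLE is from this optimum.

**Theorem 4.3** *Let $\eta_C=\gamma(\delta_{WLE})-1/2$. As $C\to\infty$, we have $C\eta_C\to1$ and*
$$\varepsilon(\delta_{WLE})\ge(1+o(1))\,\eta_C/\log(1/\eta_C).$$

For Question IV, let $\gamma^*$ be the supremum of $\gamma(\delta)$ over all minimax estimators.

**Theorem 4.4** *The number $\gamma^*$ does not depend on the variances, and $0.515<\gamma^*<0.534$. The lower bound is given by the minimax estimator $\delta_{h_0}$, where*
$$h_0(x)=\min(x,0)+\tfrac1{10}I(0<x\le1)-\tfrac1{30}I(1<x\le2).$$

The idea of perturbing the MLE with alternating signs comes from Shao and Strawderman (1996), who use it to dominate the MLE. We ask only for minimaxity. The new content of Theorem 4.4 is the pair of numerical bounds, chiefly the upper one.

Finally, let $Y_1,\dots,Y_k$ be independent and normal with known variances. Suppose the parameter space $\Theta_k$ satisfies
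$$\{\theta_1\le\theta_2=\dots=\theta_k\}\subset\Theta_k\subset\{\theta_1\le\min_j\theta_j\}.$$
This covers the simple order and the tree order. Let $\bar Y$ be the precision-weighted mean of $Y_2,\dots,Y_k$. Define $\sigma$ and $\kappa$ with $\operatorname{Var}\bar Y$ in place of $\sigma_2^2$, and measure the gain on $\{\theta_1=\dots=\theta_k\}$.

**Theorem 4.5** *For every $k\ge2$, the supremum of the gain over minimax estimators of $\theta_1$ on $\Theta_k$ is $\gamma^*$. For $k\ge3$, some minimax estimator with values in $[\min_jY_j,\max_jY_j]$ has gain greater than $1/2$.*

So the ceiling $\gamma^*$ holds for any number of populations, while the barrier at $1/2$ for nonnegative weights is peculiar to two.

## 5 Discussion

We summarize the answers to the questions of Section 3.

**Question I.** No. The MLE has the largest gain among minimax members of $\mathcal W$, and Conjecture 3 of VZ is true (Theorem 4.1).

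**Question II.** No. If resembling MIN means selecting an observation, Question 4 of VZ has a negative answer (Theorem 4.1).

**Question III.** For small $\eta$ the price is of order $\eta^2\exp\{-(K/\eta)^{2/3}\}$ (Theorem 4.2). Both the WLE and LIM pay far more. This is an asymptotic statement, and it does not rank the estimators at moderate $\eta$.

**Question IV.** A minimax estimator can secure more than $51.5\%$ of the saving from pooling, but not $53.4\%$ (Theorems 4.4 and 4.5).

We have not determined $\gamma^*$ exactly, nor whether $\varepsilon^*(\eta)\eta^{-2}\exp\{(K/\eta)^{2/3}\}$ converges. The case of unknown variances is also open.

## A Appendix

The proofs rest on four lemmas. The first two use the differential inequality method of Hodges and Lehmann (1951).

**Lemma A.1** *Let $f$ be differentiable on $(-\infty,t^*)$, with $f^2+af'\le r^2$ for some $a>0$ and $r\ge0$. Then $f\le r$.*

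Proof. Suppose $f(t_0)>r$. Since $f'<0$ wherever $f>r$, we have $f\ge f(t_0)$ on $(-\infty,t_0]$. On that interval $(1/f)'\ge\{1-r^2/f(t_0)^2\}/a>0$. So $1/f$ is negative far enough to the left, a contradiction. □

**Lemma A.2** *If $\varepsilon(\delta)\le\varepsilon<\infty$, then $\mathcal E_\theta\delta-\theta_1\le\kappa\sqrt\varepsilon$ whenever $\theta_1<\theta_2$. In particular, if $\delta=\delta_h$, then $\mathcal E_\mu h(X)\le\sqrt\varepsilon$ for $\mu>0$.*

Proof. Fix $\theta_2$, and let $b$ be the bias as a function of $\theta_1<\theta_2$. The information inequality gives
$$\sigma_1^2+\kappa^2\varepsilon\ge b^2+\sigma_1^2(1+b')^2\ge\sigma_1^2+b^2+2\sigma_1^2b'.$$
Now apply Lemma A.1. □

The next lemma is a Hunt-Stein argument that preserves $\mathcal W$.

**Lemma A.3** *If $\varepsilon(\delta)<\infty$, there is an $h$ with $\varepsilon(\delta_h)\le\varepsilon(\delta)$ and $\gamma(\delta_h)\ge\gamma(\delta)$. If $\delta\in\mathcal W$, we may take $\delta_h\in\mathcal W$.*

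Proof. Work in $L^2$ of the distribution of $(Y_1,Y_2)$ at $\theta=(0,0)$. Let $\mathcal K$ be the set of $G$ for which $Y_1+G$ has excess at most $\varepsilon(\delta)$ and gain at least $\gamma(\delta)$. If $\delta\in\mathcal W$, require also that $G$ lie between $0$ and $W$ almost everywhere. The set $\mathcal K$ is convex and bounded, and it is closed by Fatou's lemma. Hence it is weakly compact.

Let $G=\delta-Y_1$ and $T_cG(y)=G(y_1+c,y_2+c)$. Every $T_cG$ is in $\mathcal K$. By Jensen's inequality, so is $G_n=(2n)^{-1}\int_{-n}^nT_cG\,dc$. Let $\bar G\in\mathcal K$ be a weak limit point of $(G_n)$.

For fixed $c$ and bounded $f$ of compact support, $\int f\,(T_cG_n-G_n)\,dy=O(1/n)$, because $\mathcal K$ is bounded. Hence $T_c\bar G=\bar G$ almost everywhere, for each $c$. By Fubini's theorem, $\bar G$ is almost everywhere equal to a function of $W$. □

For real $t$ and $u\ge0$ define
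$$q(t,u)=\max_{y\le\ell(t)}\{t_+^2-y^2+2u(y-t)\}.\tag{A.1}$$
The maximum is attained at $y=\min\{u,\ell(t)\}$. Taking $y=t_+$ shows that $q\ge2u(t_+-t)\ge0$. Also
$$q(t,u)=(t-u)_+^2\quad(t\ge0),\qquad 0\le\partial q/\partial u\le2(1+\tau)|t|\quad(t<0).\tag{A.2}$$

**Lemma A.4** *The first equation in (4.1) has a unique solution $\lambda>0$, and $\lambda<1/e$. With this $\lambda$,*
$$\phi(0)\int q(t,\lambda e^t)\,dt=K>0 .$$
*Further, $tH(t)\ge0$ for all $t$, and on $(0,\infty)$ the function $H$ is positive exactly on a bounded interval $(t_1,t_2)$.*

Proof. For $t>0$ we have $H(t)=(t-\lambda e^t)_+$. For $t<0$ we have $(1+\tau)t\le H(t)\le t$. Hence $\int He^t\,dt$ is negative for $\lambda\ge1/e$. On $(0,1/e]$ it is continuous and strictly decreasing in $\lambda$, and it tends to $\infty$ as $\lambda\to0$. This proves the claims about $\lambda$ and $H$.

Next, $q(t,\lambda e^t)=t_+^2-D^2-2\lambda e^tH$, which integrates to $K/\phi(0)$ by (4.1). The integral is at least $2\lambda\int_{-\infty}^0|t|e^tdt>0$. □

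### PROOF OF THEOREM 4.1

Part 1 is Lemma A.2 with $\varepsilon=0$.

For part 2, let $G=\delta-Y_1$ and $x_0=w_0/\sigma$. For $\mu>0$, the point $\theta=\mu\sigma^{-1}(-\sigma_1^2,\sigma_2^2)$ has likelihood ratio $e^{\mu X-\mu^2/2}$ with respect to $(0,0)$. By part 1,
$$\mathcal E_{(0,0)}\{Ge^{\mu(X-x_0)}\}\le0\qquad\text{for all }\mu>0.$$
The contribution of $\{X\le x_0\}$ is at least $-\mathcal E_{(0,0)}|G|$. The contribution of $\{X>x_0\}$ increases to $\infty$ with $\mu$, unless $G=0$ almost everywhere on that set. This proves the first claim.

Members of $\mathcal W$ satisfy the hypothesis with $w_0=0$. To bound their gain we may assume $\delta=\delta_h$, by Lemma A.3. Then $d(x)=x$ for almost all $x>0$, so $\gamma=1-\mathcal E_0d^2\le1/2$.

For part 3, write $\delta=Y_1+WI_E$. By part 2 we may take $E\subset\{W<0\}$. Put $\rho=(\tau-1)/(\tau+1)>0$, $v=\operatorname{Var}P$ and $\beta(t)=\mathcal E_{(t,t)}WI_E$. We have $Y_1=P-W/(1+\tau)$, and the score for $t$ is $(P-t)/v$. Therefore
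$$0\ge R(\delta,(t,t))-\sigma_1^2=\mathcal E_{(t,t)}I_E\{\rho W^2+2W(P-t)\}\ge\rho\beta(t)^2+2v\beta'(t).$$
Lemma A.1, applied to $f(t)=-\beta(-t)$, gives $\beta\ge0$. Hence $E$ is a null set. □

### PROOF OF THEOREM 4.2

All constants in this proof depend only on $\tau$. Put $N=(K/\eta)^{1/3}$, so that the order to be established is $N^{-6}e^{-N^2}$.

*Lower bound.* Like the constrained risk inequality of Brown and Low (1996), the argument compares $\mu=0$ with a distant value of $\mu$. Here the comparison must also use the constraint (2.2).

Let $\delta\in\mathcal W$ have gain at least $1/2+\eta$ and excess $\varepsilon$. We may assume $\varepsilon\le1$ and, by Lemma A.3, $\delta=\delta_h$. Then $h\ge0$ on $(0,\infty)$ and $h(x)\ge-(1+\tau)|x|$ on $(-\infty,0)$. Let $M\ge2$.

By Lemma A.2 and the bound $\mathcal E_\mu\{|X|;X<0\}\le\phi(\mu)$,
$$\mathcal E_{M+1}\{h;X>0\}\le\sqrt\varepsilon+(1+\tau)\phi(M+1).$$
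Since $y\phi(y)\le\phi(y-1)$ for $y\ge0$, the left side is at least $\mathcal E_M\{(X-M)_+h\}$. Also, $e_h(M)\le\varepsilon$ gives $\mathcal E_M\{(M-X)h\}\le\varepsilon/2$. Adding the two bounds and multiplying by $e^{M^2/2}$, we get
$$\mathcal E_0\{(M-X)_+e^{MX}h\}\le2\sqrt\varepsilon\,e^{M^2/2}+(1+\tau)e^{-M}.\tag{A.3}$$

Let $u_M(t)=\lambda e^t(1-t/M^2)_+$. In (A.1) take $t=Mx$, $u=u_M(t)$ and $y=Md(x)$, which is allowed by (2.2). This gives
$$x_+^2-d(x)^2\le M^{-2}q(Mx,u_M(Mx))+2\lambda M^{-2}(M-x)_+e^{Mx}h(x).$$
Under $\mu=0$ the left side has expectation $\gamma(\delta)-1/2\ge\eta$. Hence
$$\eta\le M^{-3}\int q(t,u_M(t))\phi(t/M)\,dt+2\lambda M^{-2}\mathcal E_0\{(M-X)_+e^{MX}h\}.\tag{A.4}$$

We bound the integral on three ranges, using (A.2).

- For $t<0$, we have $q(t,u_M(t))\le q(t,\lambda e^t)+2(1+\tau)\lambda t^2e^t/M^2$.
- For $0\le t\le M^2/2$, we have $u_M(t)\ge\lambda e^t/2$. So $q(t,u_M(t))$ vanishes outside a bounded set that does not depend on $M$. On that set it is at most $q(t,\lambda e^t)+2\lambda t^2e^t/M^2$.
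- For $t>M^2/2$, we have $q\le t^2$. This range contributes at most $M^3\mathcal E_0\{X^2;X>M/2\}=O(M^{-2})$.

Since $q\ge0$ and $\phi\le\phi(0)$, Lemma A.4 shows that the integral is at most $K+O(M^{-2})$. Combining this with (A.3), (A.4) and $4\lambda<2$, we obtain a constant $B_0>0$ such that
$$\eta\le KM^{-3}+B_0M^{-5}+2M^{-2}\sqrt\varepsilon\,e^{M^2/2}\qquad(M\ge2).\tag{A.5}$$

Choose $M^2=N^2+A_0$ with $A_0=(B_0+1)/K$. As $\eta\to0$,
$$KM^{-3}=\eta-\{\tfrac32(B_0+1)+o(1)\}N^{-5}.$$
So $\eta-KM^{-3}-B_0M^{-5}\ge N^{-5}$ for small $\eta$. Now (A.5) gives $\sqrt\varepsilon\ge\frac12e^{-A_0/2}N^{-3}e^{-N^2/2}$, as required.

*Upper bound.* Let $M^2\ge\max(1,2t_2)$, $g(x)=H(Mx)/M$ and $w(t)=e^{-t^2/(2M^2)}$. For $\mu=sM$ with $s\ge0$, the substitution $t=Mx$ in (2.1) gives
$$e_g(\mu)=M^{-3}\phi(\mu)\{U(s)+2sM^2V(s)\},$$
where
$$U(s)=\int(D^2-t^2)e^{st}w\,dt,\qquad V(s)=\int He^{st}w\,dt .$$

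We have $D^2\le t^2$ for $t>0$ and $D^2\le\lambda^2e^{2t}$ for $t<0$. So $U(s)\le\lambda^2/2<1$ for all $s\ge0$. For $s\le1$,
$$U(s)\le\frac{\lambda^2}2-\int_{-1}^0t^2e^{-3/2}dt\le\frac{e^{-2}}2-\frac{e^{-3/2}}3<0 .$$

By (4.1), $V(1)=\int He^t(w-1)\,dt$, so $|V(1)|\le B_1/M^2$ for a constant $B_1$. Recall that $tH\ge0$ and that $H=0$ beyond $t_2$. Hence
$$V'(s)\ge B_2:=e^{-t_2^2/2}\int_{t_1}^{t_2}tH\,dt>0\qquad(s\ge0),$$
$$V'(s)\le B_3e^{(s-1)t_2},\quad B_3:=\int tHe^tdt\qquad(s\ge1).$$
With $v=M^2(s-1)$ it follows that
$$U(s)+2sM^2V(s)\le\begin{cases}2(B_1+B_2v)_+,&v\le0,\\ 1+2(1+v)(B_1+B_3ve^{v/2}),&v\ge0.\end{cases}$$
Both bounds are at most $2Be^v$ for some constant $B$. Since $\phi(\mu)e^v=e^{-M^2/2}\phi(\mu-M)$, we have shown that
$$e_g(\mu)\le2a\,\phi(\mu-M)\quad\text{for all }\mu\ge0,\qquad a:=BM^{-3}e^{-M^2/2}.\tag{A.6}$$

Now let $h=g+aI(x>M)$, with $M$ so large that $a\le M$. The two terms have disjoint supports. Also $h(x)$ lies between $0$ and $(1+\tau)x$, so $\delta_h\in\mathcal W$. By (2.1) and (A.6),
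$$e_h(\mu)=e_g(\mu)+a^2\Phi(\mu-M)-2a\phi(\mu-M)\le a^2 .$$
At $\mu=0$ the last two terms have a negative sum, because $\Phi(-M)\le\phi(M)/M$. Thus, for a constant $B_4>0$,
$$\gamma(\delta_h)\ge-e_g(0)=\tfrac12+M^{-3}\int(t_+^2-D^2)\phi(t/M)\,dt\ge\tfrac12+KM^{-3}-B_4M^{-5}.$$
Take $M^2=N^2-A$ with $A=(B_4+1)/K$. For small $\eta$ the gain then exceeds $1/2+\eta$, and the excess is at most $a^2=O(N^{-6}e^{-N^2})$. □

### PROOF OF THEOREM 4.3

Let $h=h_{WLE}$. By (2.1), $\eta_C=\mathcal E_0\{2Xh-h^2;X>0\}$. For $x>0$, the quantity $C(2xh-h^2)$ lies in $[0,2]$ and tends to $2$. Hence $C\eta_C\to1$.

On $(0,\infty)$ we have $h'=(1-Cx^2)/(1+Cx^2)^2$. This is at most $1$ below $x_C=C^{-1/2}$ and negative above it. Integration by parts, with $h(0)=0$, and (3.1) give
$$e_h(\mu)\ge-S(\mu)-2\mathcal E_\mu\{h';X>0\}\ge-2\Phi(x_C-\mu)+2\mathcal E_\mu\{|h'|;X>x_C\}.$$
Take $\mu=\sqrt{2\log C}+2$. The first term on the right is $o(1/(C\log C))$. For each fixed $z$, $C\mu^2|h'(\mu+z)|\to1$. By Fatou's lemma the second term is at least $(1+o(1))/(C\log C)$. □

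### PROOF OF THEOREM 4.4

By Lemma A.3, $\gamma^*$ is the supremum of $-e_h(0)$ over all $h$ with $e_h\le0$ on $[0,\infty)$. This problem does not involve the variances.

*The example.* We use two classical bounds on Mills' ratio $r(\mu)=\Phi(-\mu)/\phi(\mu)$:
$$\frac1{1+\mu}\le r(\mu)\le\frac{\mu^2+2}{\mu^3+3\mu}\qquad(\mu>0).$$
The first follows from Birnbaum's (1942) bound $r(\mu)\ge2/(\mu+\sqrt{\mu^2+4})$. The second is a convergent of Laplace's continued fraction. With (3.1) they give
$$\frac{S(\mu)}{\phi(\mu)}\ge1\quad(0\le\mu\le1),\qquad \frac{S(\mu)}{\phi(\mu)}\ge\frac{2(\mu^2+1)}{\mu(\mu^2+3)}\ge\frac2{1+\mu}\quad(\mu\ge1).$$
The convex function $2/(1+\mu)+0.023e^{\mu-1/2}$ has value above $0.741$ and slope in $(0,0.007)$ at $\mu=2.5$. So it exceeds $0.73$ on $[1,\infty)$. Writing $f_j=\phi(\mu-j)$, we conclude that
$$S(\mu)\ge0.73f_0-0.023f_1\qquad(\mu\ge0).$$

Let $p_j$ be the probability that $j<X\le j+1$. For $0\le t\le1$ we have $\phi(z+t)\le e^{1/8}\{(1-t)\phi(z)+t\phi(z+1)\}$. Hence $p_j\le0.57(f_j+f_{j+1})$. By (2.1),
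$$\begin{aligned}e_{h_0}(\mu)&=-S(\mu)+\tfrac15(f_1-f_0)-\tfrac1{15}(f_2-f_1)+\tfrac{1}{100}p_0+\tfrac{1}{900}p_1\\&\le-0.92f_0+0.297f_1-0.066f_2 .\end{aligned}$$
Now $f_0f_2=f_1^2/e$ and $2(0.92\times0.066/e)^{1/2}>0.298$. So the last expression is negative, and $\delta_{h_0}$ is minimax. The first line, at $\mu=0$, gives
$$\gamma(\delta_{h_0})>0.5+0.03139-0.01254-0.00342-0.00016>0.515 .$$

*The upper bound.* Put $a=2.2$ and $b=3.2$. Let $\nu$ consist of mass $1$ at $0$, mass $3/4$ at $a$, and density $2/5$ on $[b,\infty)$. Its marginal is
$$m(x)=\phi(x)+\tfrac34\phi(x-a)+\tfrac25\Phi(x-b).$$

Let $\delta_h$ be minimax and put $\beta(\mu)=\mathcal E_\mu h$. Then $e_h(\mu)=\mathcal E_\mu h^2-2\beta'(\mu)\le0$, and $\beta(\mu)\le0$ for $\mu>0$ by Lemma A.2. So for every $T>b$,
$$\int_b^T\mathcal E_\mu h^2\,d\mu+2\beta(b)\le2\beta(T)\le0 .$$
Letting $T\to\infty$ gives $\int\{h^2\Phi(x-b)+2h\phi(x-b)\}\,dx\le0$. Together with (2.1) at $0$ and $a$, this yields
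$$\int(h^2m+2hm')\,dx\le e_h(0)+\tfrac34e_h(a)\le-\gamma(\delta_h).$$
Completing the square, as in Brown's (1971) identity, we obtain
$$\gamma^*\le\int m'^2/m\,dx.\tag{A.7}$$
We estimate the two halves of this integral separately.

Let $n(x)=m'(x)+xm(x)=\int\mu\phi(x-\mu)\,d\nu(\mu)$. Then $m'^2/m=x^2m-2xn+n^2/m$. By (3.1) and $m\ge\phi$,
$$\int_{-\infty}^0\frac{m'^2}m\le\int S\,d\nu+\int_{-\infty}^0\frac{n^2}\phi .$$
Here $S(0)=1/2$, $S(a)<0.0247$ and $\int_b^\infty S\le2\phi(b)/b^2<0.00047$. For $x\le0$,
$$n(x)\le\{\tfrac34a+\tfrac25\phi(b)/\phi(a)\}\phi(x-a)\le1.68\,\phi(x-a).$$
Also $\int_{-\infty}^0\phi(x-a)^2/\phi(x)\,dx=e^{a^2}\Phi(-2a)<0.00072$. Altogether,
$$\int_{-\infty}^0m'^2/m<0.5208.\tag{A.8}$$

Next, $m\ge0.36$ on $[0,\infty)$. Indeed, its values at $0,0.5,\dots,4.5$, rounded down, are
$$0.425,\ 0.423,\ 0.393,\ 0.381,\ 0.393,\ 0.400,\ 0.389,\ 0.376,\ 0.374,\ 0.382 .$$
Since $m''\le\frac72\phi(\sqrt3)+\frac25\phi(1)<0.41$, linear interpolation overestimates $m$ by less than $0.013$. For $x\ge4.5$ we have $m\ge\frac25\Phi(1.3)>0.36$.

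From $2\sqrt\pi\int\phi(x)\phi(x-t)\,dx=e^{-t^2/4}$ and its first two derivatives in $t$,
$$2\sqrt\pi\int_{-\infty}^\infty m'^2=0.94125-1.065e^{-1.21}-1.28e^{-2.56}-0.3e^{-0.25}<0.2911 .$$
For $x<0$ all three terms of $m'$ are positive. Dropping the third, we get
$$\begin{aligned}2\sqrt\pi\int_{-\infty}^0m'^2&\ge\frac14+\frac{3e^{-1.21}}{2\sqrt\pi}\int_{1.1}^\infty(z^2-1.21)e^{-z^2}dz+\frac9{16\sqrt\pi}\int_{2.2}^\infty z^2e^{-z^2}dz\\&>0.25+0.0223+0.0027 .\end{aligned}$$
Therefore
$$\int_0^\infty\frac{m'^2}m<\frac{0.0161}{2\sqrt\pi\times0.36}<0.0127 .$$
With (A.7) and (A.8), this gives $\gamma^*<0.534$. □

### PROOF OF THEOREM 4.5

On the submodel $\theta_1\le\theta_2=\dots=\theta_k$, the pair $(Y_1,\bar Y)$ is sufficient. Conditioning on it turns any estimator into a two-population estimator whose MSE on the submodel is no larger. So the minimax value on $\Theta_k$ is $\sigma_1^2$, and no minimax estimator gains more than $\gamma^*$.

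Conversely, $\mathcal E_\theta\bar Y\ge\theta_1$ on $\Theta_k$. Hence every minimax two-population estimator, applied to $(Y_1,\bar Y)$, is minimax on $\Theta_k$ and keeps its gain.

Now let $k\ge3$ and
$$E=\Big\{\min_{j\ge2}Y_j\le\bar Y-3\sigma,\ \ \max_{j\ge2}Y_j\ge\bar Y+3\sigma\Big\}.$$
This event has positive probability. It depends only on the residuals $Y_j-\bar Y$, $j\ge2$, so it is independent of $(Y_1,\bar Y)$. Use $\delta_{h_0}(Y_1,\bar Y)$ on $E$ and $\delta_{MLE}(Y_1,\bar Y)$ off $E$.

The MSE of this estimator is a convex combination of the MSEs of two minimax estimators, so it is minimax. Its gain is at least $1/2+0.015\,p$, where $p>0$ is the probability of $E$ when all the means are equal.

Finally, the MLE lies between $Y_1$ and $\bar Y$. The estimator $\delta_{h_0}$ differs from it only when $0<(\bar Y-Y_1)/\sigma\le2$, and then $|\delta_{h_0}-\bar Y|\le2\sigma+\kappa/10<3\sigma$. So the combined estimator always lies in $[\min_jY_j,\max_jY_j]$. □
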